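# CHOICE OF RAYS AND DUALITY IN LINEAR AND HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and setting of the problem

Duality for homogeneous programming (=HP) goes back to Eisenberg [5], and Gwinner [7] proved it under a general closedness condition. Nozawa [15] weakened that condition by turning each HP into a linear program of the type studied by Kretschmer [13]. His construction picks a point from every ray of a convex cone, and for this he assumes the axiom of choice (=AC).

We ask how much choice is contained in this step, and in the duality theory of infinite linear programs. The answer depends on the scalars. Over arbitrary ordered fields, both the choice of rays and a basic duality theorem are equivalent to AC. Over the real field $R$, both are strictly weaker than AC, and yet neither follows from the Hahn–Banach theorem.

We first fix the problems. Let $X$ and $Y$ be convex cones containing the origins of two real linear spaces. Let $f$ be sublinear on $X$, let $g$ be superlinear on $Y$, and let $h(x,y)$ be superlinear in $x$ and sublinear in $y$, all with real values. The primal and dual problems are

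$$\text{(PHP)}\quad M=\inf\{f(x);\,x\in V\},\qquad V=\{x\in X;\ h(x,\cdot)\ge g\text{ on }Y\},$$

$$\text{(DHP)}\quad M^*=\sup\{g(y);\,y\in W\},\qquad W=\{y\in Y;\ h(\cdot,y)\le f\text{ on }X\}.$$

Give the space $H_Y$ of positively homogeneous real functions on $Y$ the topology of pointwise convergence, and put

$$G=\{(v,q)\in H_Y\times R;\ v\le h(x,\cdot)\text{ and }q\ge f(x)\text{ for some }x\in X\}.$$

In view of [15; Lemma 3.3], Nozawa's duality theorem reads as follows.

**Theorem 1.1** ([15; Theorem 3.3], with AC). *Let $V\neq\emptyset$, $W\neq\emptyset$, and let $G$ be closed. Then $M=M^*$, and the infimum in PHP is attained.*

From now on we work in Zermelo–Fraenkel set theory without choice (=ZF), unless a model is specified. Let $K$ be an ordered field. The *ray* of a vector $x\ne0$ is $\{tx;\ t\in K,\ t>0\}$. A *ray selector* for a cone assigns to each of its rays a point of that ray.

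Write $K^{(J)}$ for the space of finitely supported functions $J\to K$. Given $a_i\in K^{(J)}$ and $b_i\in K$ for $i\in I$, a vector $c\in K^{(J)}$, and a finite set $I_0\subset I$, consider the following pair.

(LP) Minimize $\langle c,x\rangle$ over $x\in K^J$, subject to $\langle a_i,x\rangle\ge b_i$ for $i\in I_0$ and $\langle a_i,x\rangle=b_i$ for $i\notin I_0$.

(DLP) Maximize $\sum y_ib_i$ over $y\in K^{(I)}$, subject to $\sum y_ia_i=c$ and $y_i\ge0$ for $i\in I_0$.

The sets $I$ and $J$ are arbitrary, but there are only finitely many inequalities. For $K=R$ this is an HP with bilinear $h$. We study three statements.

- **RS($K$):** Every convex cone in a linear space over $K$ has a ray selector.
- **LD($K$):** Whenever LP and DLP are both feasible, they have feasible solutions with equal objective values.
- **EM:** Every real linear space embeds linearly in a real linear space with a basis.

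Let DC be the axiom of dependent choice. Let BPI be the statement that every nontrivial Boolean algebra has an ultrafilter. It implies the Hahn–Banach theorem and Tychonoff's theorem for compact Hausdorff spaces [10; Chapter 2]. Our main results are these.

(I) Each of "RS($K$) for all ordered $K$" and "LD($K$) for all ordered $K$" is equivalent to AC. So is the statement that every nonzero linear space over every field has a nonzero linear functional (Theorem 3.1).

(II) EM holds in Cohen's first model. Hence, if ZF is consistent, RS($R$), LD($R$), BPI and the existence of an inner product on every real linear space do not together imply even countable choice (Theorem 4.1).

(III) If ZF is consistent, ZF+DC+BPI proves neither RS($R$) nor LD($R$) (Theorem 5.1).

The closest earlier work is as follows. Blass related choice for torsors, of which rays are examples, to cohomology [2]. He also derived AC from the existence of bases over all fields [3], and Section 3 adapts his use of rational functions. Morillon [14] and Howard and Tachtsis [9] studied the much weaker hypothesis that nonzero functionals exist. We know of no earlier proof that it implies AC when assumed for all fields.

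Beriashvili, Schindler, Wu and Yu [1] found a basis of $R$ over the rationals in Cohen's model. Our Lemma 4.3 is a result of the same kind. The new step in (II) is the passage to *all* real linear spaces. Pincus [16] showed that DC+BPI does not imply AC. The sources of our different model are given in Section 5.

The model in (II) does not satisfy DC, and we do not decide whether LD($R$) implies the Hahn–Banach theorem. Section 2 collects the implications that can be proved directly in ZF.

## 2. Relation between duality and the choice of rays

We begin by separating Theorem 1.1 from the construction used to prove it.

**Theorem 2.1.** *Theorem 1.1 is provable in ZF.*

Proof. The set $G$ is a convex cone, and $(g,q)\in G$ means that $f(x)\le q$ for some $x\in V$. Since $M$ is finite and $G$ is closed, $(g,M)\in G$. Thus $M$ is attained.

Let $q<M$. There are nonzero $y_1,\dots,y_n\in Y$, on distinct rays, such that the map $(v,s)\mapsto(v(y_1),\dots,v(y_n),s)$ sends $(g,q)$ outside the closure of the image of $G$. Separation in $R^{n+1}$ needs no choice. It gives $\lambda_i$ and $\mu$ with

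$$\sum\lambda_iv(y_i)\le\mu s\quad\text{for }(v,s)\in G,\qquad\sum\lambda_ig(y_i)>\mu q.$$

Let $e_i\in H_Y$ equal $1$ at $y_i$ and vanish off its ray. Since $(-e_i,0)$ and $(0,1)$ lie in $G$, we have $\lambda_i\ge0$ and $\mu\ge0$.

Put $y=\sum\lambda_iy_i$. As $(h(x,\cdot),f(x))\in G$, we get $h(x,y)\le\mu f(x)$ for all $x\in X$. Also $g(y)>\mu q$. Taking $x\in V$ excludes $\mu=0$. So $y/\mu\in W$ and $M^*>q$. Since $M^*\le M$, the theorem follows.

The equivalence of (b) and (c) below is due to Morillon [14].

**Lemma 2.1.** *For an ordered field $K$ the following are equivalent.*

(a) *LD($K$).*

(b) *Every nonzero linear space over $K$ has a nonzero linear functional.*

(c) *For every nonzero vector $e$ of a linear space $E$ over $K$, there is a linear functional $\varphi$ with $\varphi(e)=1$.*

(d) *A system of equations $\langle a_i,x\rangle=b_i$ with $a_i\in K^{(J)}$ has a solution in $K^J$ if each finite subsystem has one.*

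Proof. (a)⇒(b). Let $0\ne e\in E$. Use variables $x_v$ for $v\in E$, and minimize $-x_e$ subject to

$$x_{v+w}=x_v+x_w,\qquad x_{tv}=tx_v,\qquad -x_e\ge-1.$$

The point $x=0$ is feasible. So is the dual point with multiplier $1$ on the inequality and $0$ elsewhere. Applying the natural map $K^{(E)}\to E$ to the dual constraint shows that every dual feasible point has multiplier $1$ on the inequality, and hence value $-1$. Thus (a) gives a linear functional equal to $1$ at $e$.

(b)⇒(c). Let $\Lambda$ be the symmetric algebra of $E$ modulo the ideal generated by $e-1$. It is nonzero. Indeed, an identity $1=(e-1)z$ would already hold in the symmetric algebra of a finite dimensional subspace, and that algebra has a homomorphism to $K$ sending $e$ to $1$. Take a linear functional $\psi$ on $\Lambda$ and $u\in\Lambda$ with $\psi(u)\ne0$. Put $\varphi(v)=\psi(uv)/\psi(u)$.

(c)⇒(d). Divide $K^{(J)}\oplus K$ by the span of the vectors $(a_i,-b_i)$. By finite solvability the class $e$ of $(0,1)$ is nonzero. If $\varphi(e)=1$, the values of $\varphi$ at the classes of the unit vectors of $K^{(J)}$ form a solution.

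(d)⇒(a). Let $J_0$ be the finite set of variables occurring in the objective or in an inequality. Project the solution set of each finite subsystem of the equations to $K^{J_0}$. These nonempty affine subspaces are directed downwards, so there is a least one. Let it come from a finite set $I_1$ of equations. By (d), each of its points extends to a solution of all the equations.

Hence LP and the finite program with constraints $I_0\cup I_1$ have the same attainable objective values. These are bounded below because DLP is feasible. The duality theorem for finite linear programs over an ordered field now gives (a).

**Lemma 2.2.** *EM implies LD($R$) and the existence of an inner product on every real linear space. LD($R$) implies RS($R$).*

Proof. A space with a basis has an inner product and separating coordinate functionals. Both restrict to subspaces, so the first assertion follows from Lemma 2.1.

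For the second, let $X$ be a cone and consider the equations

$$u(tx)-u(x)=\log t\qquad(x\in X\setminus\{0\},\ t>0).$$

A finite subsystem involves finitely many rays and is solvable. By Lemma 2.1 there is a solution $u$. It has exactly one zero on each ray.

## 3. Programming problems over ordered fields

We use the theorem that, in ZF, AC holds if every linearly ordered set can be well ordered [10; Theorem 9.1].

**Theorem 3.1.** *In ZF the following are equivalent.*

(a) *AC.*

(b) *LD($K$) holds for every ordered field $K$.*

(c) *RS($K$) holds for every ordered field $K$.*

(d) *Every nonzero linear space over every field has a nonzero linear functional.*

Proof. Clearly (a) implies (c) and (d), and (d) implies (b) by Lemma 2.1. We show that each of (b) and (c) allows us to well order a linearly ordered set $S$.

Take an ordinal $\delta$ with no injection into $S$. Let $I$ be the set of injective sequences in $S$, of length less than $\delta$, whose range is not all of $S$. Order $I$ lexicographically, putting proper initial segments first. For $s\in I$ introduce a block of indeterminates

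$$\Xi_s=\{\xi_{s,z};\ z\in S\setminus\operatorname{ran}s\}.$$

Their disjoint union $\Xi$ is linearly ordered. Order the monomials by comparing exponents at the largest indeterminate where they differ. Call a polynomial positive if its leading coefficient is positive. This makes $\Lambda=\mathbb Q(\Xi)$ an ordered field in which every indeterminate is positive.

It suffices to find a family $(w_s)_{s\in I}$ in $\Lambda$ with

$$w_s\notin\mathbb Q(\Xi\setminus\Xi_s).\tag{3.1}$$

For then $\{\xi\in\Xi_s;\ \partial w_s/\partial\xi\ne0\}$ is finite and nonempty, and its least member specifies a point of $S\setminus\operatorname{ran}s$. Appending these points by transfinite recursion, we exhaust $S$ before stage $\delta$.

Assume (b). Let $K\subset\Lambda$ be the ordered subfield generated by all differences $\xi-\xi'$ with $\xi,\xi'$ in the same block. By Lemma 2.1 there is a $K$-linear map $\varphi:\Lambda\to K$ with $\varphi(1)=1$. Since $\varphi$ is the identity on $K$, the element

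$$w_s=\xi-\varphi(\xi)$$

is the same for all $\xi\in\Xi_s$. Consider the automorphism of $\Lambda$ that adds $1$ to each indeterminate of $\Xi_s$ and fixes the others. It fixes $K$ and $\mathbb Q(\Xi\setminus\Xi_s)$ pointwise, and sends $w_s$ to $w_s+1$. This proves (3.1).

Assume (c). Following [3], let $K$ be generated instead by the ratios $\xi/\xi'$ within blocks. Regard $\Lambda$ as a cone over $K$. Each block $\Xi_s$ lies on one ray, and we let $w_s$ be the selected point of that ray. Doubling the indeterminates of $\Xi_s$ fixes $K$ and $\mathbb Q(\Xi\setminus\Xi_s)$ pointwise, and doubles $w_s$. Again (3.1) holds.

## 4. Real linear spaces in Cohen's model

With the usual conventions for relative consistency proofs, let $L$ be a countable transitive model of ZFC and the axiom of constructibility. Let $P$ be the set of finite partial functions $\omega\times\omega\to2$. A $P$-generic filter over $L$ is identified with a sequence $(a_n)$ in $2^\omega$. We call the set $A$ of its terms a *Cohen set*. It is dense in $2^\omega$.

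Fix such a sequence. Cohen's first model is $\mathfrak M=L(A)$. We use the following standard facts; see [8], [10; Chapters 5 and 7] and [11].

**(C1)** $\mathfrak M$ satisfies ZF+BPI. In it, $A$ is infinite and has no countably infinite subset, so countable choice fails.

**(C2)** One formula, the same for all Cohen sets $A$, defines in $L(A)$ from the parameter $A$ a surjection $(\alpha,\sigma)\mapsto t_A(\alpha,\sigma)$ onto $L(A)$. Here $\alpha$ is an ordinal and $\sigma$ is a finite sequence from $A$.

**(C3)** A finite sequence $\sigma$ of distinct elements of $A$ avoids every meager Borel set coded in $L$. Every real, or sequence of reals, in $L[\sigma]$ is the value at $\sigma$ of a Borel map coded in $L$. Every countable set of ordinals in $\mathfrak M$ is contained in a set that is countable in $L$.

We need the familiar continuity property in a form that compares different Cohen sets.

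**Lemma 4.1.** *Let $\phi$ be a formula with ordinal parameters. Suppose that $L(A)\models\phi(A,x_1,\dots,x_k)$, where the $x_i\in A$ are distinct. Then there are basic neighborhoods $U_i$ of $x_i$ such that*

$$L(A')\models\phi(A',x_1',\dots,x_k')$$

*for every Cohen set $A'$ and all distinct $x_i'\in A'\cap U_i$.*

*Moreover, a set of ordinals that is definable in $\mathfrak M$ from $A$, ordinals and the elements of a finite set $F\subset A$ belongs to $L[F]$.*

Proof. Write $x_i=a_{n_i}$. Take a condition $p$ in the generic filter that forces the statement, and let $U_i$ be given by row $n_i$ of $p$. Since $A'$ is dense, a permutation of finitely many terms of its generic sequence produces a sequence that extends $p$ and has $x_i'$ in place $n_i$. This sequence is still generic and still enumerates $A'$. The first assertion follows.

Consequently, $\phi$ holds at $x_1,\dots,x_k$ if and only if it is forced, for the first $k$ terms of the generic sequence, by a condition that assigns to them finite initial segments of $x_1,\dots,x_k$. This criterion is expressible in $L[x_1,\dots,x_k]$, uniformly in the ordinal parameters. The second assertion follows.

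Next we give a criterion for the existence of a basis. The letters $F,F',F_i$ always denote finite subsets of $A$.

**Lemma 4.2** (ZF). *Let $E$ be a linear space over any field. Suppose we are given sets $S_F\subset E$, increasing with $F$ and with union $E$, together with a family of well orderings of the $S_F$. Put*

$$E_F=\operatorname{span}S_F,\qquad E_{<F}=\sum_{F'\subsetneq F}E_{F'}.$$

*Assume that, for every $F$,*

$$E_F\cap\sum_{F'\not\supset F}E_{F'}\subset E_{<F}.\tag{4.1}$$

*Let $B_F$ consist of those elements of $S_F$ that are not in the span of $E_{<F}$ and their predecessors in $S_F$. Then the $B_F$ are disjoint, their union is a basis of $E$, and $\bigcup_{F'\subset F}B_{F'}$ spans $E_F$.*

Proof. The set $B_F$ gives a basis of $E_F/E_{<F}$. The spanning assertion follows by induction on $|F|$.

Suppose there is a nontrivial linear relation on the formal disjoint union of the $B_F$. Among the sets $F$ that contribute a nonzero coefficient, take one that is maximal under inclusion. By (4.1), its contribution lies in $E_{<F}$. This contradicts the independence of $B_F$ modulo $E_{<F}$.

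We shall apply the criterion twice. The first application is to a concrete space, which will represent coordinate vectors in a generic extension of $\mathfrak M$.

DEFINITION 4.1. Let $T\subset P$ be the tree of conditions whose domain is a square $n\times n$. Let $Z$ be the set of $x\in R^T$ such that, with $p,q,q'$ ranging over $T$,

$$\forall k\ge1\ \ \forall p\ \ \exists q\supset p\ \ \forall q'\supset q:\quad|x(q')|\le1/k.$$

For an ordinal $\kappa$, form in $\mathfrak M$ the space of families $(x_\xi)_{\xi<\kappa}$ in $R^T$ with countably many nonzero terms. Let $N_\kappa$ be its quotient by the subspace of families whose terms all lie in $Z$.

The set $Z$ is a Borel linear subspace coded in $L$. Write $c|n$ for the restriction of a generic $c$ to $n\times n$. A density argument shows that

$$x\in Z\iff P\text{ forces over }\mathfrak M\text{ that }\lim_n x(c|n)=0.\tag{4.2}$$

**Lemma 4.3.** *In $\mathfrak M$, the real linear space $N_\kappa$ has a basis.*

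Proof. Put $E=N_\kappa$. Let $S_F$ consist of the classes $[x]$ of families $x\in L[F]$. List $F$ lexicographically and use the canonical well ordering of $L[F]$ to order $S_F$. Every family is coded by a set of ordinals. So the $S_F$ cover $E$, by (C2) and Lemma 4.1.

Suppose that (4.1) fails. Then there are families $v_1,\dots,v_n\in L[F]$, families $u_i\in L[F_i]$ with $F_i\not\supset F$, and reals $r_l,s_i$ such that

$$\sum_l r_l[v_l]=\sum_i s_i[u_i]\notin E_{<F}.$$

The subspace

$$\Pi=\Big\{\rho\in R^n;\ \sum\rho_l[v_l]\in E_{<F}\Big\}$$

is definable from ordinals and the elements of $F$. So is the reduced echelon basis of $\Pi^\perp$, which therefore lies in $L[F]$ by Lemma 4.1. Since $r\notin\Pi$, there is $\lambda\in\Pi^\perp\cap L[F]$ with $\lambda\cdot r\ne0$.

Let $\sigma$ list $F$. Let $\tau$ list a finite subset of $A\setminus F$, so large that $(\sigma,\tau)$ includes every $F_i$ and $r,s\in L[\sigma,\tau]$. By (C3), all $v_l$ and $u_i$ vanish outside a set $D$ that is countable in $L$. Regard them as points of $(R^T)^D$. Using Borel maps coded in $L$, write

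$$v_l=v_l(\sigma),\quad\lambda=\lambda(\sigma),\quad u_i=u_i(\sigma,\tau),\quad r=r(\sigma,\tau),\quad s=s(\sigma,\tau).$$

We take the map $u_i$ to depend only on the coordinates corresponding to $F_i$.

Let $\Delta$ be the Borel set of pairs $(\sigma',\tau')$ such that

$$\lambda(\sigma')\cdot r(\sigma',\tau')\ne0,\qquad
\sum_l r_l(\sigma',\tau')v_l(\sigma')-\sum_i s_i(\sigma',\tau')u_i(\sigma',\tau')\in Z^D.$$

It is coded in $L$ and contains $(\sigma,\tau)$. By the Baire property and (C3), it is comeager in a basic neighborhood $U\times U'$ of that point. The Kuratowski–Ulam theorem, applied in $L$, gives $\tau_0\in L$ such that $\{\sigma';\ (\sigma',\tau_0)\in\Delta\}$ is comeager in $U$. By (C3), $(\sigma,\tau_0)\in\Delta$.

Now $u_i(\sigma,\tau_0)\in L[F\cap F_i]$, and $F\cap F_i\subsetneq F$. The second condition defining $\Delta$ therefore gives $r(\sigma,\tau_0)\in\Pi$. The first condition then contradicts $\lambda\in\Pi^\perp$. Thus (4.1) holds and Lemma 4.2 applies.

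This proof replaces the unwanted parameters $\tau$ by points of $L$. For an arbitrary linear space such a substitution has no meaning. We therefore adjoin an enumerated set of new Cohen reals and substitute those.

**Lemma 4.4.** *Let $E$ be a real linear space of $\mathfrak M$, definable there from an ordinal. Let $c=(c_n)$ be $P$-generic over $L[(a_n)]$. In $\mathfrak M[c]$ one can define, by a formula independent of $c$, maps $\pi_F$ from $E$ to finitely supported real functions on the ordinals, such that:*

(a) *each $\pi_F$ is linear over the reals of $\mathfrak M$;*

(b) *if $v\ne0$, then $\pi_F(v)\ne0$ for some $F$;*

(c) *if $v=t_A(\alpha,\sigma)$, then $\pi_F(v)=0$ unless every element of $F$ occurs in $\sigma$.*

*The parameters of the formula are $A$, $c$ and the ordinal defining $E$.*

Proof. Put $C=\{c_n;\ n\in\omega\}$ and $A^*=A\cup C$. Interleaving the two sequences shows that $A^*$ is a Cohen set. Both $\mathfrak M$ and $\mathfrak M^*=L(A^*)$ are definable inner models of $\mathfrak M[c]$. By Lemma 4.1, applied to formulas and to their negations, the rule

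$$j(t_A(\alpha,\sigma))=t_{A^*}(\alpha,\sigma)$$

defines an elementary embedding $j:\mathfrak M\to\mathfrak M^*$. It fixes ordinals, and hence reals.

Thus $E^*=j(E)$ is a linear space over the real field $R^*$ of $\mathfrak M^*$, and is definable in $\mathfrak M^*$ from an ordinal. The restriction of $j$ to $E$ is injective and linear over the reals of $\mathfrak M$.

Work in $\mathfrak M[c]$. Let $S_F$ be the set of elements of $E^*$ of the form $t_{A^*}(\alpha,\sigma)$ with $\sigma$ a sequence from $F\cup C$. These sets increase with $F$ and cover $E^*$. The lexicographic order of $F$ and the enumeration $c$ give well orderings of them, uniformly in $F$. We verify (4.1) for $E^*$ over $R^*$.

Suppose that

$$v=\sum_{l=1}^n r_lv_l\in\operatorname{span}\{u_1,\dots,u_m\},\qquad v_l\in S_F,\quad u_i\in S_{F_i},\quad F_i\not\supset F.$$

Fix representations of the $v_l$ and $u_i$ as in the definition of these sets. Let $C_0$ be the finite set of elements of $C$ that occur in them. Let $\tau$ list the elements of $A\setminus F$ that occur.

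Let $\tau'$ be any sequence of distinct elements of $A^*\setminus(F\cup C_0)$ with the same length as $\tau$. Define $u_i(\tau')$ by substituting $\tau'$ for $\tau$ in the representation of $u_i$. If the result is not in $E^*$, replace it by $0$. Put

$$\Pi(\tau')=\Big\{\rho\in(R^*)^n;\ \sum\rho_lv_l\in\operatorname{span}\{u_1(\tau'),\dots,u_m(\tau')\}\Big\}.$$

The function $\tau'\mapsto\Pi(\tau')$ is definable in $\mathfrak M^*$ from $A^*$, ordinals and the elements of $F\cup C_0$. By finite dimensionality there are $\tau^1,\dots,\tau^p$ with

$$\Pi(\tau^1)+\dots+\Pi(\tau^p)=\sum_{\tau'}\Pi(\tau').\tag{4.3}$$

Apply Lemma 4.1 in $\mathfrak M^*$ to the statement (4.3), keeping the elements of $F\cup C_0$ fixed. Since $C\setminus C_0$ is dense, we can move all entries of $\tau^1,\dots,\tau^p$ into $C\setminus C_0$ and preserve (4.3).

After this change, every $u_i(\tau^q)$ lies in $E^*_{F\cap F_i}\subset E^*_{<F}$. Since $r\in\Pi(\tau)$, equation (4.3) gives $v\in E^*_{<F}$. This proves (4.1).

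Lemma 4.2 now gives a basis $\bigcup B_F$ of $E^*$. Index each $B_F$ by its order type, and let $\pi_F(v)$ be the coordinates of $j(v)$ along $B_F$. Properties (a) and (b) follow from those of $j$. Property (c) follows from the last assertion of Lemma 4.2.

These coordinates exist only in the extension $\mathfrak M[c]$. Lemma 4.3 lets us bring them back.

**Theorem 4.1.** *In Cohen's first model, every real linear space embeds linearly in a real linear space with a basis.*

Proof. In $\mathfrak M$, any given space embeds in the direct sum of all real linear spaces of rank less than a suitable ordinal. So it suffices to treat a space $E$ definable from an ordinal.

Every condition of $P$ is extended by a generic $c$ as in Lemma 4.4. Hence the conclusions of that lemma are forced over $\mathfrak M$. We argue in $\mathfrak M$, with its forcing relation. By Replacement there is an ordinal $\kappa$ that is forced to contain the supports of all $\pi_F(v)$.

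Given $F$ and $v$, let $D(F,v)$ be the union of those finite sets that some condition forces to be the support of $\pi_F(v)$. It is countable, being a union of finite sets of ordinals indexed by a subset of $P$.

Define a family $x(F,v)=(x_\xi)_{\xi<\kappa}$ as follows. If $\xi\notin D(F,v)$, put $x_\xi=0$. Otherwise, for $p\in T$ with domain $n\times n$, take the largest $k$ with $1\le k\le n$ such that

$$p\Vdash|\pi_F(v)(\xi)-q|<1/k$$

for some rational $q$. Let $x_\xi(p)$ be the first such $q$ in a fixed enumeration of the rationals. If there is no such $k$, let $x_\xi(p)=0$. This definition uses no choice, and it is forced that

$$\lim_n x_\xi(c|n)=\pi_F(v)(\xi)\qquad(\xi<\kappa).\tag{4.4}$$

Let $\Phi_F(v)\in N_\kappa$ be the class of $x(F,v)$. We combine (4.2) and (4.4) with Lemma 4.4. By (a), each $\Phi_F$ is linear. By (c), for each $v$ only finitely many $\Phi_F(v)$ are nonzero. By (b), they all vanish only if $v=0$. Therefore

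$$v\longmapsto(\Phi_F(v))_F$$

is a linear injection, belonging to $\mathfrak M$, of $E$ into $\bigoplus_F N_\kappa$. Copies of one basis of $N_\kappa$, given by Lemma 4.3, form a basis of this direct sum.

With (C1) and Lemma 2.2 we obtain:

**Corollary.** *If ZF is consistent, then so is ZF together with all of the following: BPI, RS($R$), LD($R$), the existence of an inner product on every real linear space, and the failure of countable choice.*

## 5. Comparison with the prime ideal theorem

We now construct a model of DC+BPI in which rays cannot be chosen. Blass [4] connected BPI in permutation models with topological dynamics. We force with the Boolean algebra of a universal minimal flow, a notion due to Ellis [6], and prove directly what we need about it. The argument for DC is standard; compare [12]. The model has no Vitali-type transversal. We use this as a tool and claim no priority for its consistency.

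Work in a ground model of ZFC. Put

$$\Gamma=\mathbb Z^{(\omega_1)},\qquad\Gamma_\alpha=\{\gamma\in\Gamma;\ \gamma(\beta)=0\text{ for all }\beta<\alpha\}\quad(\alpha<\omega_1).$$

DEFINITION 5.1. A nontrivial Boolean algebra with an action of $\Gamma$ is *admissible* if

(i) each element is fixed by some $\Gamma_\alpha$, and

(ii) each nonzero element has finitely many translates whose join is $1$.

Condition (ii) says that $\{0\}$ is the only proper invariant ideal.

Let $\mathbb T=R/\mathbb Z$ and $\theta=\sqrt2$. Let $\gamma\in\Gamma$ act on $\mathbb T^{\omega_1}$ by adding $\gamma(\beta)\theta$ to coordinate $\beta$. Let $\mathbb B_0$ be the algebra of regular open sets generated by the cylinders over open arcs in single coordinates. Each of its elements depends on finitely many coordinates. Every orbit is dense and the space is compact, so $\mathbb B_0$ is admissible.

**Lemma 5.1.** *There is an admissible extension $\mathbb B$ of $\mathbb B_0$ with the following properties.*

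(a) *Every equivariant embedding of $\mathbb B$ in an admissible algebra is onto.*

(b) *$\mathbb B$ carries an invariant finitely additive probability $m$ that is positive on nonzero elements. In particular its antichains are countable.*

(c) *$\mathbb B$ is complete.*

Proof. Let $u$ be an ultrafilter on an admissible algebra. The map $b\mapsto\{\gamma;\ \gamma^{-1}b\in u\}$ is an equivariant homomorphism into the power set of $\Gamma$, and it is injective by (ii). So admissible algebras have at most $2^{\aleph_1}$ elements. The union of a chain of admissible algebras is admissible. Hence a transfinite sequence of proper extensions starting from $\mathbb B_0$ must stop, and it stops at an algebra $\mathbb B$ satisfying (a).

The abelian group $\Gamma$ has an invariant mean. Pulling it back along the above embedding gives $m$, which is positive on nonzero elements by (ii).

The action extends to the completion of $\mathbb B$. Each element of the completion is a countable join of elements of $\mathbb B$, so the completion satisfies (i). It satisfies (ii) because $\mathbb B$ is dense in it. Now (a) gives (c).

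The group $\Gamma$ acts on $\mathbb B$-names, and

$$\gamma[\![\phi(\dot x)]\!]=[\![\phi(\gamma\dot x)]\!].$$

Call a name *hereditarily symmetric* if it is fixed by some $\Gamma_\alpha$ and all names in its domain are hereditarily symmetric. The values of these names in a generic extension form a transitive model $\mathfrak N$ of ZF [10; Section 5.2].

**Lemma 5.2.** *$\mathfrak N$ satisfies DC and BPI.*

Proof. Countably many hereditarily symmetric names and countably many elements of $\mathbb B$ are all fixed by one $\Gamma_\alpha$. Since antichains are countable, a mixture of hereditarily symmetric names along an antichain is again hereditarily symmetric. So every name forced to belong to $\mathfrak N$ is forced equal to a hereditarily symmetric name.

The same holds for a name for an $\omega$-sequence in $\mathfrak N$, by treating each term and taking a common $\Gamma_\alpha$. Thus $\mathfrak N$ is closed under $\omega$-sequences in the full generic extension. That extension satisfies AC, so $\mathfrak N$ satisfies DC.

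For BPI, fix an ordinal $\delta$. In $\mathfrak N$, form the free product $\mathcal A$ of all nontrivial Boolean algebras of rank less than $\delta$. It is nontrivial, since it is a direct limit of free products of finitely many finite nontrivial algebras. An ultrafilter on $\mathcal A$ induces one on each factor, so it suffices to treat $\mathcal A$. As $\mathcal A$ is definable in $\mathfrak N$ from $\delta$, its name and the names of its operations are invariant under $\Gamma$ up to forced equality.

In the ground model, let $\mathbb A$ be the Boolean algebra of hereditarily symmetric names forced to lie in $\mathcal A$, taken modulo forced equality. Then $\Gamma$ acts on $\mathbb A$ and (i) holds. For $b\in\mathbb B$, let $\hat b\in\mathbb A$ be the mixture of $1$ on $b$ and $0$ on the complement of $b$.

Choose a maximal proper invariant ideal $\mathcal I$ of $\mathbb A$. Then $\mathbb A/\mathcal I$ is admissible. The equivariant homomorphism $\mathbb B\to\mathbb A/\mathcal I$ induced by $b\mapsto\hat b$ is injective by (ii), and onto by Lemma 5.1(a). We obtain an equivariant homomorphism

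$$\rho:\mathbb A\to\mathbb B\qquad\text{with}\qquad\rho(\hat b)=b.$$

If $b=[\![\dot x=\dot y]\!]$, then $\hat b\wedge\dot x=\hat b\wedge\dot y$ in $\mathbb A$. Hence

$$b\wedge\rho(\dot x)=b\wedge\rho(\dot y).\tag{5.1}$$

Take a $\Gamma$-invariant set of names representing all elements of $\mathbb A$. Define a name $\dot U$ with this domain by $\dot U(\dot x)=\rho(\dot x)$. It is fixed by $\Gamma$, so it is hereditarily symmetric. By (5.1),

$$[\![\dot x\in\dot U]\!]=\bigvee_{\dot y}\big([\![\dot x=\dot y]\!]\wedge\rho(\dot y)\big)=\rho(\dot x).$$

Every element of $\mathcal A$ has a name in $\mathbb A$, and $\rho$ preserves the Boolean operations. So the value of $\dot U$ is an ultrafilter on $\mathcal A$ belonging to $\mathfrak N$.

**Lemma 5.3.** *In $\mathfrak N$, no subset of $\mathbb T$ meets every orbit $x+\mathbb Z\theta$ in exactly one point.*

Proof. Fix $\beta<\omega_1$ and consider the arcs whose cylinders in coordinate $\beta$ belong to the generic ultrafilter. Their closures have the finite intersection property, and some of them are arbitrarily short. Let $\dot x_\beta$ name their unique common point. It is forced that $\gamma\dot x_\beta=\dot x_\beta-\gamma(\beta)\theta$.

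Suppose that $p\ne0$ forces a hereditarily symmetric name $\dot S$ to be a set as in the statement. Choose $\alpha$ such that $\Gamma_\alpha$ fixes $p$ and $\dot S$. The elements

$$b_k=p\wedge[\![\dot x_\alpha+k\theta\in\dot S]\!]\qquad(k\in\mathbb Z)$$

are pairwise disjoint and have join $p$. The unit vector of $\Gamma$ at $\alpha$ belongs to $\Gamma_\alpha$ and sends $b_k$ to $b_{k-1}$. Thus all $m(b_k)$ are equal, and so they are zero. By Lemma 5.1(b) every $b_k$ is $0$, contrary to $p\ne0$.

**Theorem 5.1.** *If ZF is consistent, then so is ZF+DC+BPI together with the following statements.*

(a) *The cone of nonnegative real functions on $\mathbb T$ has no ray selector. In particular $R^{\mathbb T}$ has no norm.*

(b) *LD($R$) fails, and some nonzero real linear space has no nonzero linear functional.*

Proof. Work in $\mathfrak N$. For an orbit $O$, consider the functions $u$ that are positive on $O$, vanish elsewhere, and satisfy $u(x+\theta)=2u(x)$. They form a single ray, and each of them takes a value in $[1,2)$ at exactly one point of $O$. A ray selector would therefore give a set excluded by Lemma 5.3. A norm would give a ray selector through its unit sphere. This proves (a), and (b) follows from Lemmas 2.2 and 2.1.

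The failure of duality occurs for a program that can be written down.

EXAMPLE. With real variables $t$ and $u(x)$, $x\in\mathbb T$, minimize $-t$ subject to

$$-t\ge-1,\qquad u(x+\theta)-u(x)-t=0\quad(x\in\mathbb T).$$

In the dual problem, the multipliers of the equations are finitely supported and invariant under the rotation. They therefore vanish, and the inequality has multiplier $1$. So the dual value is $-1$ in every model of ZF.

The primal point $t=0$, $u=0$ is always feasible. A feasible point with $t\ne0$ yields the set $\{x;\ 0\le u(x)/t<1\}$, which meets each orbit exactly once. Hence the primal value in $\mathfrak N$ is $0$. There the program has a duality gap, although DC and the Hahn–Banach theorem hold. In $\mathfrak M$, where countable choice fails, the primal value is $-1$ by Theorem 4.1 and Lemma 2.2.
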